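# Tests of Equal Forecast Accuracy for Factor-Augmented Regressions with Loadings of Any Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margaritella and Stauskas (2024) show that recursive estimation of factors by principal components does not affect Pitarakis's accuracy and encompassing tests. They require loadings of strength $N^\alpha$ with $\alpha>1/2$, and a rate condition that gives $\alpha=3/4$ when $N\asymp T$. We extend their theorem to a range that contains every $\alpha>0$ when $N\asymp T$. We then remove the strength condition. In serially and cross-sectionally dependent linear panels with $N=O(T)$, feasible and infeasible tests are equivalent under the null for loadings of any strength, including zero, and for any fixed number of components. For Gaussian panels we determine, up to logarithms, when equivalence persists under local alternatives. For serially independent Gaussian panels we find the exact loss of power when it does not.

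**Keywords:** *Forecast Evaluation, Weak Loadings, Recursive Principal Components*

## 1 Introduction

A forecaster who adds principal components (PCs) to a benchmark regression rarely knows how strong the underlying factors are, or how many there are. A test of whether the components help should not depend on this knowledge. The tests of Pitarakis (2023, 2025) are attractive for such nested comparisons because their limits are normal, but they were derived for observed predictors.

One line of work extends nested tests to estimated factors. Gonçalves, McCracken and Perron (2017) treat the Clark–McCracken statistics under strong loadings. Margaritella and Stauskas (2024), henceforth MS, is the closest study. They prove that Pitarakis's statistics are asymptotically unaffected by recursive PC estimation if the number of factors is correct and the weakest loadings have strength $N^\alpha$, where
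$$\alpha>1/2,\qquad N^{1-\alpha}T^{-1/4}\to c>0,\qquad \sqrt T N^{-\alpha}\to0. \tag{1.1}$$
Morico and Stauskas (2025) allow too many factors, but use cross-section averages and need average loadings of full rank.

A second line studies weak loadings in a single sample. Bai and Ng (2023) obtain average in-sample consistency for $\alpha>0$. For $N\asymp T$, Boot and Keijsers (2025) prove consistency of a PC forecast if $\alpha>1/3$, or if $\alpha>0$ and the noise is serially independent. Choi and Yuan (2024) and Fan, Yan and Zheng (2024) develop inference by leave-one-out methods. These results all concern factors that can be recovered, which fails for bounded strength (Onatski, 2012).

We make three contributions. Theorem 1 contains the theorem of MS and removes the barrier at $\alpha=1/2$. Theorem 2, the main result, shows that size control requires no recovery of the factors, and that local power depends on the strength of the relevant factors only. Theorem 3 gives the power that remains when those factors cannot be recovered.

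The main step is to show that the last observation of an expanding window has small leverage, even without any eigenvalue gap. We close the sample into a circle, on which all dates are alike, and return to the actual sample through a determinant inequality. Several tools are borrowed: circular embedding (Davies and Harte, 1987), phase randomization (Theiler et al., 1992), and the eigenvalue-counting argument of Erdős, Schlein and Yau (2009).

We use the following notation. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\lambda_i(A)$ is the $i$th largest eigenvalue. $P_A$ projects on the columns of $A$, $A_+$ is the positive part of a symmetric matrix, and $\iota_t$ is the $t$th coordinate vector. A subscript $t$ selects the first $t$ rows of a data matrix, or the leading $t\times t$ block of a Gram matrix. Unqualified sums and extrema over $t$ run over the forecast origins $k_0\le t\le T-1$. The constants $c,C>0$ may change between lines.

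## 2 Econometric Setup & Tests

The model is
$$y_{t+1}=\theta'w_t+\beta'f_t+u_{t+1},\qquad x_t=\Lambda f_t+e_t,\qquad \beta=T^{-1/4}\beta^0,$$
with $w_t\in\mathbb R^k$, $f_t\in\mathbb R^r$ and $x_t\in\mathbb R^N$. The null is $\beta^0=0$. Put $z_t=(w_t',f_t')'$ and stack the observations as $W$, $Z$ and $X=F\Lambda'+E$. Let $k_0=\lfloor\pi_0T\rfloor$ with $\pi_0\in(0,1)$, and let $n=T-k_0$. Limits are taken as $T\to\infty$ with $k,r,\beta^0$ fixed.

### 2.1 Observed factors

Let $\tilde u_{1,t+1}$ and $\tilde u_{2,t+1}$ be the forecast errors from regressing $y_{s+1}$ on $w_s$ and on $z_s$, respectively, over $s<t$. For errors $v_{t+1}$ of the larger model, define
$$S_1(v)=\frac1{\sqrt n}\sum_t(\tilde u_{1,t+1}^2-q_{1,t}\tilde u_{1,t+1}v_{t+1}),\qquad S_j(v)=\frac1{\sqrt n}\sum_t(p_{j,t}\tilde u_{1,t+1}^2-q_{j,t}v_{t+1}^2),\quad j=2,3,4.$$

The weight $q_{1,t}$ is $n/(2m_0)$ on the first $m_0$ dates and $n/(2(n-m_0))$ afterwards. Let $a_t(l)=(n/l)1\{t<k_0+l\}$, and let $\bar a_t$ be its average over $n\tau_0<l\le n$. For $j=2,3,4$, the pairs $(p_j,q_j)$ are $(a(l_1),a(l_2))$, $(\bar a,a(l_2))$ and $(a(l_1),\bar a)$. Here $\tau_0\in(0,1)$, and $m_0,l_1,l_2$ are fixed positive fractions of $n$, chosen as in MS. All weights are bounded.

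Up to rounding, the four infeasible statistics of MS are
$$g_{f,j}=S_j(\tilde u_2)/(\gamma_j\tilde\phi),$$
where $\tilde\phi^2$ is the sample variance of the $\tilde u_{2,t+1}^2$ and the $\gamma_j>0$ are known constants.

**A.1 (Forecast Error)**

i) $u_t$ is a martingale difference for a filtration $\mathcal F_t$ to which $(y_t,z_t,x_t)$ is adapted, and $\mathbb Eu_t^4\le C$.

ii) $\{u_t\}$ is independent of $(F,\Lambda,E)$.

**A.2 (Predictors and Infeasible Tests)**

i) $\mathbb E\|z_t\|^4\le C$, and $\max_t\|T^{-1}(Z_t'Z_t-t\Sigma_z)\|\to_p0$ for a positive definite $\Sigma_z$.

ii) $\tilde\phi\to_p\phi>0$, and each $g_{f,j}$ has a nondegenerate normal limit.

A.1 and A.2 i) are weaker than their counterparts in MS. A.2 ii) concerns observed factors only and is supplied by their Proposition 1. In particular, for i.i.d. errors and $\mathbb Ef_tf_t'=I_r$, that proposition gives the limit
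$$\mathcal N\big(\psi/(\gamma_j\phi),1\big),\qquad \psi=\sqrt{1-\pi_0}\,\beta^{0\prime}(I_r-\Sigma_{wf}'\Sigma_w^{-1}\Sigma_{wf})\beta^0 .$$

### 2.2 Estimated factors

At origin $t$, let $V_t$ hold the $R$ leading orthonormal eigenvectors of $K_t=X_tX_t'$. The number $R$ is fixed and need not equal $r$. Let $\hat Z_t=[W_t/\sqrt T,\,V_t]$, and write $\hat Z_t^-$ for its first $t-1$ rows. The feasible forecast regresses $(y_2,\dots,y_t)'$ on $\hat Z_t^-$ and evaluates the fit at the last row of $\hat Z_t$.

Replacing $\tilde u_2$ by the resulting errors $\hat u_2$ gives $\hat\phi$ and $g_{\hat f,j}$. The property of interest is
$$g_{\hat f,j}=g_{f,j}+o_p(1),\qquad j=1,\dots,4. \tag{E}$$

Let $P_t=V_tV_t'$. The leverage of the last observation is $h_t=\iota_t'P_t\iota_t$, and its total is $\mathsf h=\sum_th_t$. We also use the rank condition
$$\max_t\|(\hat Z_t^{-\prime}\hat Z_t^-)^{-1}\|=O_p(1). \tag{2.1}$$

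**Lemma 1.** *Assume A.1, A.2 and (2.1). Let $\rho^{(t)}\in\mathbb R^t$, with last entry $\rho_t$, be such that $F_t\beta^0-\rho^{(t)}$ lies in the span of $V_t$. Then (E) holds if*
$$(1+\mathsf h)\Big(T^{-1/2}+T^{-1}\max_t\|\rho^{(t)}\|^2\Big)+T^{-1}\sum_t\rho_t^2\to_p0 .$$

**Proof:** Supplement, Section B.1.

Under the null we may take $\rho^{(t)}=0$, so $\mathsf h=o_p(\sqrt T)$ suffices. This condition makes no reference to the true factors.

#### 2.2.1 Loadings of diverging strength

Let $\kappa=\lambda_r(\Lambda'\Lambda)$. In this subsection the loadings may be random, and their strengths may differ or coincide.

**Lemma 2.** *Let $R=r$. Suppose that, with probability tending to one, the eigenvalues of all $F_t'F_t/T$ lie in $[c,C]$. Suppose also that $\|E\|^2/(T\kappa)=O_p(\epsilon)$ for numbers $\epsilon\to0$. Then the span of $V_t$ has a basis $\check F_t$, with last row $\check f_t'$, such that*
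$$\max_t\|\check F_t-F_t\|^2=O_p(T\epsilon),\qquad \sum_t\|\check f_t-f_t\|^2=O_p(T\epsilon+T\epsilon^2\log^2T).$$
*The logarithm can be omitted if*
$$F\text{ is independent of }(\Lambda,E)\quad\text{and}\quad\|\mathbb EFF'\|\le C. \tag{2.2}$$

**Proof:** Supplement, Section A.1.

**Theorem 1.** *Assume A.1, A.2, $R=r$ and $\|E\|^2/(T\kappa)=O_p(\epsilon)$. Then (E) holds if $\epsilon\log T\to0$. Under (2.2), it holds if $\epsilon\to0$.*

**Proof:** Supplement, Section B.2.

**Example 1.** The assumptions of MS give $\|E\|^2=O_p(N+T)$ and $1/\kappa=O_p(N^{-\alpha})$, where $\alpha$ is the smallest exponent. Hence $\epsilon=N^{-\alpha}+N^{1-\alpha}/T$. Under (1.1) this is $o(T^{-1/2})$, so Theorem 1 contains both their homogeneous and their heterogeneous result.

If $T\asymp N^\gamma$, then (1.1) forces $\gamma=4(1-\alpha)$ and $\alpha>2/3$. Theorem 1 needs only $\alpha>\max(0,1-\gamma)$.

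#### 2.2.2 Loadings of any strength

**A.3 (Linear Panel)**

i) $N\to\infty$ and $N\le CT$. The matrix $\Lambda$ is nonrandom, with $\|\Lambda\|^2\le CN$.

ii) $e_t=\sum_{l\ge0}A_l\varepsilon_{t-l}$ and $f_t=\sum_{l\ge0}B_l\eta_{t-l}$, with square nonrandom coefficients satisfying $\|A_l\|+\|B_l\|\le Ce^{-cl}$. The singular values of $B_0$, and of $\sum_lA_l\zeta^l$ for complex $|\zeta|\le1$, are at least $c$.

iii) The $\eta_t$ are i.i.d. $(0,I_r)$ and independent of $\{u_t\}$. The $\varepsilon_{i,t}$ are i.i.d. $(0,1)$ and independent of $\{(\eta_t,u_t,w_t)\}$. They have a fixed density $e^{-U}$ with $U''\le C$ and a finite fourth moment.

The matrices $A_l$ allow non-separable serial and cross-sectional dependence. Part iii) admits normal, logistic and Student $t_5$ innovations. There is no lower bound on the loadings.

**Lemma 3.** *Under A.2 i) and A.3, for every fixed $R$, condition (2.1) holds and $\mathsf h=O_p(T^{1/3}\log^3T)$. If $\eta_t$ and $\varepsilon_t$ are Gaussian, then $\mathsf h=O_p(\log^5T)$.*

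**Proof:** Supplement, Sections A.2–A.5.

We measure the part of the predictive signal that the panel does not reveal by
$$\chi_T=\beta^{0\prime}(I_r+\Lambda'\Lambda)^{-1}\beta^0 .$$

**Theorem 2.** *Assume A.1–A.3.*

*(i) Under the null, (E) holds for every fixed $R$ and every sequence of loadings.*

*(ii) If the innovations $\eta_t,\varepsilon_t$ are Gaussian, $R\ge r$, and $\chi_T=O((\log T)^{-6(r+1)})$, then (E) holds under the local alternative.*

*(iii) Suppose the innovations are Gaussian, $\mathbb E(u_{t+1}^2\mid\mathcal F_t)\le C$, and $w_t$ is a function of $\{u_s\}$ and $\{\eta_s\}_{s<t}$. If $\chi_T\not\to0$, then (E) fails for each of $j=2,3,4$. It also fails if the PC forecast is replaced by any other function of the data observed up to date $t$.*

**Proof:** Supplement, Section B.2.

The condition on $w_t$ in (iii) covers autoregressive benchmarks with an intercept. Part (i) holds jointly for finitely many $R$. It therefore also covers an $R\le R_{\max}$ chosen once from the data, whether or not the choice is consistent.

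**Example 2.** In the setting of (iii), let $N\asymp T$ and $R\ge r$. Let $\Lambda'\Lambda$ be diagonal, with entries of order $N^{\alpha_i}$ and $\alpha_i\in[0,1]$. Then (E) holds **if and only if $\alpha_i>0$ whenever $\beta^0_i\ne0$**.

For $R=r$ and general loadings in the same setting, (2.2) holds and $\|E\|^2=O_p(T)$. Theorems 1 and 2(iii) then show that (E) holds for every $\beta^0$ if and only if $\kappa\to\infty$, with no logarithmic gap.

#### 2.2.3 Local power when equivalence fails

Let $L_t=t^{-1}\|(I-P_{\hat Z_t})F_t\beta^0\|^2$ be the in-sample mean square of the signal that the feasible regressors miss.

**Theorem 3.** *Assume A.1 and A.2. Let $(w_t,f_t,e_t)$ be i.i.d. centered Gaussian with nonsingular covariance. Let $u_t$ be i.i.d. with a fixed law, independent of these vectors. For any $N\ge R$ and any nonrandom $\Lambda$,*
$$g_{\hat f,j}=g_{f,j}-\frac{\sqrt{1-\pi_0}}{\gamma_j\phi}\,\frac1n\sum_tq_{j,t}L_t+o_p(1),\qquad j=1,\dots,4.$$

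**Proof:** Supplement, Section B.3.

**Example 3.** Let $k=0$ and $r=R=1$, with $(f_t,e_t)$ standard normal. Let $\kappa>0$ be fixed, $\beta^0\neq0$, and $N/T\to\nu\in(0,\infty)$. When $t/T\to s$, the squared correlation between the first PC and the factor tends in probability to
$$\mathcal R(s)=\frac{(\kappa^2-\nu/s)_+}{\kappa(\kappa+1)}$$
(Onatski, 2012; Benaych-Georges and Nadakuditi, 2012). Since $L_t$ is bounded in $L^2$, Theorem 3 gives
$$g_{\hat f,j}\to_d\mathcal N\Big(\frac{\psi}{\gamma_j\phi}\lim\frac1n\sum_tq_{j,t}\mathcal R(t/T),\ 1\Big).$$

The four tests therefore have different detection thresholds. Tests 1 and 4 have nontrivial local power exactly when $\kappa^2>\nu$. Tests 2 and 3 have it exactly when $\kappa^2>\nu/s_2$, where $s_2=\lim(k_0+l_2)/T$.

## 3 Conclusion

Recursive estimation creates no barrier at $\alpha=1/2$. In the linear panels studied here, weak loadings and a wrong number of components do not affect asymptotic size. They can affect only power.

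Some restrictions remain. Theorem 2 assumes stationarity and $N=O(T)$. Its power statements assume Gaussian innovations and leave a logarithmic gap. As in MS, the forecast errors are independent of the panel.

# Mathematical Supplement

## A. Theoretical Results I: Principal Components

### A.1 Proof of Lemma 2

Put $G=F+E\Lambda(\Lambda'\Lambda)^{-1}$ and $\Omega=E(I-P_\Lambda)E'$. Then
$$K_t=G_t\Lambda'\Lambda G_t'+\Omega_t,\qquad \|G-F\|^2=O_p(T\epsilon),\qquad\|\Omega\|\le\|E\|^2 .$$
Thus $\lambda_r(K_t)\ge cT\kappa$ for all $t$, with probability tending to one. The numbers $\mu_{j,t}=1/\lambda_j(K_t)$, $j\le r$, satisfy $\max_{j,t}\mu_{j,t}\|\Omega\|=O_p(\epsilon)$. We work on the event where this maximum is at most $1/2$.

Let $D_t=\operatorname{diag}(\mu_{j,t})$ and $H_t=\Lambda'\Lambda G_t'V_tD_t$. The eigenvalue equation is $V_t=G_tH_t+\Omega_tV_tD_t$. Uniformly in $t$, it gives $\|V_t-G_tH_t\|=O_p(\epsilon)$, and hence $\|(\sqrt TH_t)^{\pm1}\|=O_p(1)$. The first bound follows with $\check F_t=V_tH_t^{-1}$.

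Write $Q_t(\mu)=(I-\mu\Omega_t)^{-1}$. The $j$th column of $V_t$ is $Q_t(\mu_{j,t})G_tH_t\iota_j$. Let $\Psi_j$ and $J$ be the $T\times T$ matrices whose rows at origin $t$ are $\iota_t'Q_t(\mu_{j,t})$ and $\iota_t'$, with all remaining entries zero. Then
$$\sum_t\|\check f_t-G_t'\iota_t\|^2\le O_p(1)\sum_{j\le r}\|(\Psi_j-J)G\|_F^2. \tag{S1}$$

We first bound $\Psi_j$. For $a\in\mathbb R^T$, let $\varphi_t(\mu)=a_{1:t}'Q_t(\mu)a_{1:t}$. For $0\le\mu\|\Omega\|\le1/2$, block inversion gives
$$(\iota_t'Q_t(\mu)a_{1:t})^2=Q_t(\mu)_{tt}\,[\varphi_t(\mu)-\varphi_{t-1}(\mu)]\le2[\varphi_t(\mu)-\varphi_{t-1}(\mu)].$$
Also $0\le\varphi_t\le2\|a\|^2$ and $|d\varphi_t/d\mu|\le4\|\Omega\|\|a\|^2$. By interlacing, $\mu_{j,t}$ is nonincreasing in $t$. Telescoping therefore yields
$$\|\Psi_ja\|^2\le2(2+4\|\Omega\|\mu_{j,k_0})\|a\|^2\le8\|a\|^2 .$$

Since $Q_t-I=\mu Q_t\Omega_t$, the matrix $\Psi_j-J$ is the lower triangular part of $\Psi_j\Omega$ with row $t$ multiplied by $\mu_{j,t}$. Triangular truncation increases the spectral norm by a factor of at most $C\log T$ (Kwapień and Pełczyński, 1970; see Edelman and Mascarenhas, 1995, for the same logarithm in Cholesky perturbation). So $\|\Psi_j-J\|=O_p(\epsilon\log T)$, and (S1) gives the second bound.

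Under (2.2), split $G=F+(G-F)$ in (S1). The second part contributes $O_p(T\epsilon)$, because $\|\Psi_j\|^2\le8$. For the first part, the Neumann series gives
$$\|\iota_t'(Q_t(\mu_{j,t})-I)F_t\|\le2\mu_{j,k_0}\|\Omega\|\sum_{i\ge1}2^{-i}\big\|\iota_t'(\Omega_t/\|\Omega\|)^iF_t\big\| .$$
Given $\Omega$, the last sum has second moment at most $\|\mathbb EFF'\|$. This part therefore contributes $O_p(T\epsilon^2)$. ∎

### A.2 The circular sample

Sections A.2–A.5 prove Lemma 3. Let $m=\lceil\log^2T\rceil$, fix an origin $t$, and put $\tau=t+m$. Take the innovations dated $1-m,\dots,t$, read their dates modulo $\tau$, and define
$$x_s^\circ=\sum_{l=0}^m(\Lambda B_l\eta_{s-l}+A_l\varepsilon_{s-l}),\qquad s=1,\dots,\tau .$$
Let $X^\circ$ be the resulting matrix, $E^\circ$ its noise part, and $K^\circ=X^\circ X^{\circ\prime}$. The law of $X^\circ$ is invariant under cyclic shifts of its rows. Its first $t$ rows are those of $X$ with the filters truncated at lag $m$. Geometric decay gives
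$$\max_t\|K_t-K_t^\circ\|=o_p(1). \tag{S2}$$

Call a positive density $p$ *regular* with constant $C_0$ if $p(x)e^{C_0\|x\|^2/2}$ is log-convex. Regularity is preserved by shifts, rotations and conditioning on coordinates. By Hölder's inequality it is also preserved by marginalization.

A regular density on $\mathbb R^d$ satisfies $p(x+y)\ge p(x)e^{g'y-C_0\|y\|^2/2}$ for some $g=g(x)$. Integrating over $y$ gives $p\le(C_0/2\pi)^{d/2}$. A ball of radius $\sqrt{cd}$ has volume at most $(2\pi ec)^{d/2}$. Hence a regular random vector $\xi\in\mathbb R^d$ satisfies
$$\mathbb P(\|\xi\|^2\le cd)\le e^{-d},\qquad c=e^{-3}/C_0. \tag{S3}$$

The map from the $\varepsilon$'s to $E^\circ$ is block circulant, and A.3 ii) bounds its singular values below. So $E^\circ$ is regular, with a constant free of $N$, $t$ and large $m$.

Letting $m\to\infty$ shows that $E_t$ is regular too. Indeed, for the densities $p$ of the first $t$ rows, the functions $pe^{C_0\|\cdot\|^2/2}$ are convex and locally uniformly bounded. A subsequence converges locally uniformly, and the limit is log-convex. In particular, the positive eigenvalues of $K_t$ and $K^\circ$ are almost surely simple.

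A $T\times N$ matrix of independent centered entries with bounded fourth moments has expected norm at most $C(\sqrt T+\sqrt N)$ (Latała, 2005). Summing over lags, we get
$$\|E\|^2\le bT,\qquad\max_t\|E^\circ\|^2\le bT, \tag{S4}$$
with probability as close to one as desired when $b$ is large. It suffices to argue on this event, with constants depending on $b$.

By (S3), $\|E_{k_0}\|_F^2\ge cNT$ with probability tending to one. With (S4), at least $cN/(2b)$ squared singular values of $E_{k_0}$ are then at least $cT/2$. Since $F\Lambda'$ has rank at most $r$, interlacing gives a $c_1>0$ such that
$$\lambda_i(K_t)\ge c_1T\qquad\text{for all }i\le c_1N\text{ and all }t. \tag{S5}$$

### A.3 From the circle to the last observation

Let $(\lambda_j^\circ,v_j^\circ)$ be the eigenpairs of $K^\circ$. Define
$$\Gamma_j=(I-K^\circ/\lambda_j^\circ)_+,\qquad M_s=\sum_{i=1}^m\sum_{j\le R}v_j^\circ(s+i)^2 .$$
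Let $v_j$ be the $j$th eigenvector of $K_t$, padded with $m$ zeros. We claim that
$$v_j'\Gamma_jv_j\le4(M_t+1/T),\qquad j\le R. \tag{S6}$$
This is trivial if $M_t>1/2$, so suppose $M_t\le1/2$.

Put $\delta=\|K_t-K^\circ_t\|$. By (S2) and (S5), we may assume $2\delta\le\lambda_R(K_t^\circ)/(RT)$. Let
$$V=(v_1,\dots,v_j),\qquad D=\operatorname{diag}(\lambda_i(K_t)-\delta)_{i\le j}.$$
Then $V'K^\circ V\succeq D\succ0$ and $D_{jj}\le\lambda_j^\circ$. The $j$ largest eigenvalues of $K^\circ+\lambda_j^\circ\Gamma_j$ are $\lambda_1^\circ,\dots,\lambda_j^\circ$. Interlacing, and $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, give
$$\prod_{i\le j}\lambda_i^\circ\ \ge\ \det\big(V'(K^\circ+\lambda_j^\circ\Gamma_j)V\big)\ \ge\ (1+v_j'\Gamma_jv_j)\det D .$$

To bound $\det D$ below, let $V^\circ=(v^\circ_1,\dots,v^\circ_j)$. We have $K_t^\circ\succeq V_t^\circ\operatorname{diag}(\lambda^\circ_i)V_t^{\circ\prime}$ and $\det(V_t^{\circ\prime}V^\circ_t)\ge1-M_t$. Therefore
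$$\det D\ge(1-1/T)\prod_{i\le j}\lambda_i(K_t^\circ)\ge(1-1/T)(1-M_t)\prod_{i\le j}\lambda_i^\circ .$$
The last two displays prove (S6).

Let $\vartheta_s$ be the smallest number of the form $2^i/T$, $i\ge0$, that is at least $M_s+1/T$. For positive definite $A$, Cauchy–Schwarz gives $v_j(t)^2\le(v_j'Av_j)(A^{-1})_{tt}$. Taking $A=\Gamma_j+\vartheta_tI$, we obtain
$$h_t\le\Theta_t,\qquad\text{where}\quad\Theta_s=\sum_{j\le R}\min\big\{1,\ 5\vartheta_s[(\Gamma_j+\vartheta_sI)^{-1}]_{ss}\big\}. \tag{S7}$$
The vector $(\Theta_s)$ depends on $X^\circ$ alone and shifts with its rows.

### A.4 The total leverage

**Counting eigenvalues.** Delete row $s$ of $X^\circ$. Let $\tilde\lambda_i$ be the positive squared singular values of what remains, and $\tilde b_i$ the right singular vectors. Let $\mathcal E_t$ be the event that $\lambda_{r+1}^\circ\le bT$ and that
$$\sum_i(\tilde b_i'x_s^\circ)^2\ge cd$$
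for every $s$ and every block of $d\ge m$ consecutive indices $i$.

The first requirement follows from (S4). For the second, condition on the $\eta$'s and the other rows, and apply (S3). The probability of a failure for some $t$, $s$ and block is at most $CT^4e^{-m}\to0$. The event $\mathcal E_t$ is invariant under cyclic shifts.

Work on $\mathcal E_t$. Let $\lambda>0$ and $0<\xi\le1/2$. Let $\Pi$ be the spectral projection of $K^\circ$ on $[(1-\xi)\lambda,\lambda]$, and suppose its rank $d$ exceeds $m$. By interlacing, at least $d-1$ of the $\tilde\lambda_i$ lie in this interval. At $\zeta=\lambda(1+\mathrm i\xi)$, the Schur complement formula reads
$$\frac1{[(K^\circ-\zeta I)^{-1}]_{ss}}=K^\circ_{ss}-\zeta-\sum_i\frac{\tilde\lambda_i(\tilde b_i'x_s^\circ)^2}{\tilde\lambda_i-\zeta}.$$
The imaginary part of the right side has modulus at least $c(d-1)/(4\xi)$. Hence
$$\Pi_{ss}\le2\xi\lambda\operatorname{Im}[(K^\circ-\zeta I)^{-1}]_{ss}\le C\xi^2\lambda/d .$$
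For any set $\mathcal S$ of rows, it follows that
$$\sum_{s\in\mathcal S}\Pi_{ss}\le\min\{d,\ C|\mathcal S|\xi^2\lambda/d\}\le C\xi\sqrt{\lambda|\mathcal S|}.$$
If $d\le m$, the same sum is at most $m$.

Now let $\Pi^{j,\xi}$ be the spectral projection of $K^\circ$ on $[(1-\xi)\lambda_j^\circ,\infty)$. For all $\xi>0$ and $j\le R$,
$$\sum_{s\in\mathcal S}\Pi^{j,\xi}_{ss}\le C\big(m+\min(\xi,1)\sqrt{T|\mathcal S|}\big).$$
There are three cases:

- If $\xi>1/2$, the sum is at most $|\mathcal S|\le\sqrt{2T|\mathcal S|}$.
- If $\xi\le1/2$ and $\lambda_j^\circ>2bT$, the projection has rank at most $r$.
- Otherwise use the preceding bound with $\lambda=\lambda^\circ_j$. The eigenvalues above $\lambda^\circ_j$ add at most $R$.

Since $(\Gamma_j+\vartheta I)^{-1}=\int_0^\infty\Pi^{j,\xi}(\xi+\vartheta)^{-2}d\xi$, we conclude that for $\vartheta\ge1/T$,
$$\sum_{s\in\mathcal S}[(\Gamma_j+\vartheta I)^{-1}]_{ss}\le C\big(m/\vartheta+\sqrt{T|\mathcal S|}\log T\big). \tag{S8}$$

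**Averaging around the circle.** Because $\sum_sM_s=mR$, we have $\sum_s\vartheta_s\le Cm$. So the set $\mathcal S_\vartheta=\{s:\vartheta_s=\vartheta\}$ has at most $Cm/\vartheta$ elements. By (S7) and (S8),
$$\sum_{s\in\mathcal S_\vartheta}\Theta_s\le Cm\min\{1/\vartheta,\ 1+\sqrt{T\vartheta}\}\le CmT^{1/3}.$$
There are $O(\log T)$ possible values of $\vartheta$. Cyclic invariance then gives
$$\mathbb E[\Theta_t1_{\mathcal E_t}]=\frac1\tau\,\mathbb E\Big[1_{\mathcal E_t}\sum_s\Theta_s\Big]\le CT^{-2/3}\log^3T .$$
Summing over origins and using Markov's inequality yields $\mathsf h=O_p(T^{1/3}\log^3T)$.

**Gaussian innovations.** Let $\Phi_i$ project on the real Fourier subspaces of $\mathbb R^\tau$. Each $\Phi_i$ commutes with the cyclic shift and has diagonal entries at most $2/\tau$. Let $O=\sum_i\pm\Phi_i$, with independent fair signs. Then $O$ is orthogonal and commutes with the filter, so $OX^\circ$ has the law of $X^\circ$.

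For a unit vector $v$, we have $\sum_i(\Phi_iv)(s)^2\le2/\tau$. Apply Hoeffding's inequality to every entry of $Ov$, for each $v$ in an eigenbasis of $K^\circ$. It follows that, with probability at least $1-T^{-2}$, every spectral projection $\Pi$ of $K^\circ$ satisfies
$$\max_s\Pi_{ss}\le CT^{-1}\log T\operatorname{tr}\Pi .$$
In that case $\vartheta_t\le Cm\log T/T$. Using (S8) with all rows,
$$\Theta_t\le C\vartheta_t\frac{\log T}T\Big(\frac m{\vartheta_t}+T\log T\Big)\le\frac{C\log^5T}T .$$
A union bound over $t$ gives $\mathsf h=O_p(\log^5T)$.

### A.5 The rank condition

Let $\mathcal A_t$ be the span of $W_t$ and $\iota_t$. We show that
$$\delta_T=\min_t\ \min_{a\in\mathcal A_t,\,\|a\|=1}\|(I-P_t)a\|$$
is bounded away from zero in probability.

By A.2 i), with probability tending to one, the singular values of all $[Z_t/\sqrt T,\iota_t]$ lie in $[c,C]$. So $a^\perp=(I-P_{F_t})a$ has norm at least some $c_0>0$ for every unit $a\in\mathcal A_t$. By passing to subsequences, it suffices to treat two cases.

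**Case $N/T\to0$.** Doob's inequality, applied lag by lag given $Z$, gives $\max_t\|E_t'Z_t\|=O_p(\sqrt{NT})$. Fourth moments give $\mathbb E\max_t\|\varepsilon_t\|^2\le N+C\sqrt{NT}$, so $\max_t\|e_t\|=o_p(\sqrt T)$. Thus $X_t'a^\perp=E_t'a^\perp$ has norm $o_p(\sqrt T)$, uniformly in $t$ and $a$. By (S5), $\|P_ta^\perp\|=o_p(1)$. Hence
$$\|(I-P_t)a\|\ge a^{\perp\prime}(I-P_t)a\ge c_0^2-o_p(1).$$

**Case $N\ge cT$.** Condition on $Z$ and fix a unit $a\in\mathcal A_t$. Let $(\lambda_j,v_j)$ be the eigenpairs of $K_t$, and let $(\tilde\lambda_i^{1/2},\tilde v_i,\tilde b_i)$ be the singular triples of $(I-aa')X_t$.

Consider $R<i\le c_1N-1$. Interlacing gives $c_1T\le\tilde\lambda_i<\lambda_R$. Moreover $\tilde v_i\perp a$, and
$$K_t\tilde v_i=\tilde\lambda_i\tilde v_i+\xi_ia,\qquad\xi_i=\tilde\lambda_i^{1/2}\,\tilde b_i'X_t'a .$$
Multiplying by $v_j'$ gives $(\lambda_j-\tilde\lambda_i)v_j'\tilde v_i=\xi_iv_j'a$. Therefore
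$$|\tilde v_i'(I-P_t)a|=|\xi_i|\sum_{j\le R}\frac{(v_j'a)^2}{\lambda_j-\tilde\lambda_i}.$$
By (S3), applied given $(I-aa')X_t$, we have $\sum_i\xi_i^2\ge cT^2$ outside an event of probability $e^{-cT}$. So
$$\|(I-P_t)a\|\ge cT\sum_{j\le R}(v_j'a)^2/\lambda_j. \tag{S9}$$

Let $P^+$ project on the eigenvectors with $\lambda_j>b'T$, where $b'=4b/c_0^2$. Since $(I-P_{F_t})X_t=(I-P_{F_t})E_t$, we have $\|(I-P_{F_t})P^+\|\le c_0/2$. Hence $\|(I-P^+)a\|\ge c_0/2$. Consequently,
$$\|(I-P_t)a\|^2\ge c_0^2/8\qquad\text{or}\qquad\sum_{j\le R:\ \lambda_j\le b'T}(v_j'a)^2\ge c_0^2/8 .$$
By (S9), both alternatives give $\|(I-P_t)a\|\ge c_2$ for a constant $c_2>0$. As $\dim\mathcal A_t\le k+1$, a union bound over $t$ and over a $c_2/2$-net of the unit sphere gives $\delta_T\ge c_2/2$.

**Conclusion.** For $\pi=(\pi_1',\pi_2')'$, append a zero to $\hat Z_t^-\pi$. The result is $a+V_t\pi_2$ for some $a\in\mathcal A_t$ whose first $t-1$ entries are $W_{t-1}\pi_1/\sqrt T$. Thus
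$$c\|\pi_1\|\le\|a\|\le\|\hat Z_t^-\pi\|/\delta_T,\qquad\|\pi_2\|\le\|\hat Z_t^-\pi\|+\|a\| .$$
This proves (2.1) and completes the proof of Lemma 3. ∎

## B. Theoretical Results II: The Feasible Statistics

We use Lenglart's inequality in the following form: a martingale transform $\mathcal M$ with predictable variation $\langle\mathcal M\rangle$ satisfies $\mathbb P(|\mathcal M|>a,\ \langle\mathcal M\rangle\le b)\le b/a^2$.

Put $d_t=\hat u_{2,t+1}-u_{t+1}$ and $\tilde d_{i,t}=\tilde u_{i,t+1}-u_{t+1}$. These are $\mathcal F_t$-measurable. Doob's inequality gives $\max_t\|\sum_{s<t}z_su_{s+1}\|=O_p(\sqrt T)$. The infeasible coefficient errors are therefore uniformly $O_p(T^{-1/4})$ in the small model and $O_p(T^{-1/2})$ in the large one. Hence
$$\sum_t\tilde d_{1,t}^2=O_p(\sqrt T),\qquad\sum_t\tilde d_{2,t}^2=O_p(1). \tag{S10}$$

### B.1 Proof of Lemma 1

Let $\bar u_t=(u_2,\dots,u_t,0)'$. Let $\bar\rho^{(t)}$ be $\rho^{(t)}$ with its last entry set to zero, and let $\hat z_t'$ be the last row of $\hat Z_t$. Least squares reproduces every vector in the span of $\hat Z_t$, so
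$$d_t=T^{-1/4}\rho_t-\hat z_t'(\hat Z_t^{-\prime}\hat Z_t^-)^{-1}\hat Z_t'(\bar u_t+T^{-1/4}\bar\rho^{(t)}).$$
Here $\|\hat z_t\|^2=\|w_t\|^2/T+h_t$. Both $\|\hat Z_t\|$ and $\|W_t'\bar u_t\|/\sqrt T$ are uniformly $O_p(1)$.

By A.1 and Burkholder's inequality, $\mathbb E(\|V_t'\bar u_t\|^4\mid X)\le C$. The conditional Markov inequality and Cauchy–Schwarz give, respectively,
$$\sum_th_t\|V_t'\bar u_t\|^2=O_p(\mathsf h),\qquad T^{-1}\sum_t\|w_t\|^2\|V_t'\bar u_t\|^2=O_p(1).$$
It follows that
$$\sum_td_t^2\le O_p(1)\Big[(1+\mathsf h)\big(1+T^{-1/2}\max_t\|\rho^{(t)}\|^2\big)+T^{-1/2}\sum_t\rho_t^2\Big]=o_p(\sqrt T).$$

Let $\Delta_t=d_t-\tilde d_{2,t}$, so that $\sum_t\Delta_t^2=o_p(\sqrt T)$. We have
$$S_j(\tilde u_2)-S_j(\hat u_2)=\frac1{\sqrt n}\sum_tq_{j,t}\Delta_t\times\begin{cases}u_{t+1}+\tilde d_{1,t},&j=1,\\ 2u_{t+1}+2\tilde d_{2,t}+\Delta_t,&j\ge2.\end{cases} \tag{S11}$$
Bounded fourth moments imply $\max_t\mathbb E(u_{t+1}^2\mid\mathcal F_t)=O_p(\sqrt T)$. The terms containing $u_{t+1}$ thus have predictable variation $o_p(1)$, and they vanish by Lenglart's inequality. The other terms vanish by Cauchy–Schwarz and (S10).

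Finally,
$$|\hat\phi-\tilde\phi|^2\le n^{-1}\max_t(\hat u_{2,t+1}+\tilde u_{2,t+1})^2\sum_t\Delta_t^2. \tag{S12}$$
The maximum is $O_p(\sqrt T)$, so the right side is $o_p(1)$. Together with A.2 ii), this proves (E). ∎

### B.2 Proofs of Theorems 1 and 2

**Theorem 1.** Lemma 2 gives $V_t=\check F_tH_t$, with $\|(\sqrt TH_t)^{\pm1}\|=O_p(1)$ and $\|\check F_t-F_t\|=o_p(\sqrt T)$ uniformly. With A.2 i), this implies (2.1). It also gives $\mathsf h\le O_p(T^{-1})\sum_t\|\check f_t\|^2=O_p(1)$. Apply Lemma 1 with $\rho^{(t)}=(F_t-\check F_t)\beta^0$. ∎

**Theorem 2(i).** Apply Lemmas 1 and 3 with $\rho^{(t)}=0$, since $T^{1/3}\log^3T=o(\sqrt T)$. ∎

**Theorem 2(ii).** Let $\ell=\log^6T$. One of the $r+1$ intervals $(\ell^i,\ell^{i+1}]$, $0\le i\le r$, contains no eigenvalue of $\Lambda'\Lambda$. Rotate the factors so that $\Lambda'\Lambda$ is diagonal. Split them into group 1, above this interval, and group 2, below it. Then
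$$\|\beta^0_{(2)}\|^2\le(1+\ell^r)\chi_T=O(1/\ell).$$

Treat $E+F_{(2)}\Lambda_{(2)}'$ as noise. Its squared norm is $O_p(T\ell^i)$, so Lemma 2 applies to group 1 with $\epsilon=1/\ell$. Because $R\ge r$, the resulting $\check F_t$ lies in the span of $V_t$. Set
$$\rho^{(t)}=(F_{(1),t}-\check F_t)\beta^0_{(1)}+F_{(2),t}\beta^0_{(2)},$$
omitting a term if its group is empty. Then $\max_t\|\rho^{(t)}\|^2+\sum_t\rho_t^2=O_p(T/\ell)$. Lemma 3 gives (2.1) and $\mathsf h=O_p(\log^5T)=o_p(\ell)$, so Lemma 1 applies. ∎

**Theorem 2(iii).** Pass to a subsequence on which $\chi_T\ge c$. Let $\mathcal G_t$ be generated by all the $u_s$ and by $(\eta_s,\varepsilon_s)_{s\le t}$. Any forecast made at date $t$ is determined by $\mathcal G_{t-1}$ and $x_t$. Given these, $T^{1/4}d_t$ is normal with variance
$$\beta^{0\prime}\big[(B_0B_0')^{-1}+\Lambda'(A_0A_0')^{-1}\Lambda\big]^{-1}\beta^0\ge c\chi_T .$$
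Hence $\mathbb P(\sqrt Td_t^2\ge c\mid\mathcal G_{t-1})\ge1/2$ for a small $c$.

Fix $j\ge2$. We have $q_{j,t}\ge1$ on a positive fraction of dates. The law of large numbers for bounded martingale differences then gives $D:=\sum_tq_{j,t}d_t^2\ge c\sqrt T$ with probability tending to one.

The transform $\mathcal M=\sum_tq_{j,t}d_tu_{t+1}$ has predictable variation at most $CD$. By Lenglart's inequality,
$$\mathbb P(|\mathcal M|>D/8,\ 2^{i-1}<D\le2^i)\le C2^{-i}.$$
Summing over $2^i\ge c\sqrt T$ shows that, with probability tending to one,
$$S_j(\tilde u_2)-S_j(\hat u_2)=n^{-1/2}\big(D+2\mathcal M+O_p(1)\big)\ge c_3>0 .$$

By A.2 ii), the event $c_3/2<S_j(\tilde u_2)<c_3$ has positive limiting probability. On it, apart from a set of vanishing probability, $g_{\hat f,j}<0$ while $g_{f,j}>c_3/(4\gamma_j\phi)$. So (E) fails. ∎

### B.3 Proof of Theorem 3

The law of $[W_t,F_t,E_t]$ is invariant under left multiplication by orthogonal matrices. The span of $\hat Z_t$ is therefore a uniformly distributed subspace of dimension $k+R$. Thus $\bar h_t=\iota_t'P_{\hat Z_t}\iota_t$ has a beta law, with $\mathbb E\bar h_t\le C/T$ and $\mathbb E\bar h_t^2\le C/T^2$. In particular, $\max_t\bar h_t=O_p(T^{-1/2})$.

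Let $b_t$ and $b_t^0$ be the last entries of $(I-P_{\hat Z_t})F_t\beta^0$ and $(I-P_{W_t})F_t\beta^0$. Both vectors are spherically distributed and have norm at most $\|F_t\beta^0\|$. Hence $b_t$ and $b_t^0$ have bounded fourth moments.

The deletion formula for least squares gives
$$d_t=\frac{T^{-1/4}b_t-\iota_t'P_{\hat Z_t}\bar u_t}{1-\bar h_t}.$$
Given the regressors, $\iota_t'P_{\hat Z_t}\bar u_t$ has second moment at most $C\bar h_t$. The small model is handled in the same way. Therefore
$$\sum_t(d_t-T^{-1/4}b_t)^2=O_p(1),\qquad\sum_t(\tilde d_{1,t}-T^{-1/4}b_t^0)^2=O_p(1).$$

It follows that $\sum_t\Delta_t^2=O_p(\sqrt T)$ and $\max_td_t^2=O_p(1)$. Since $\max_tu_{t+1}^2=o_p(\sqrt T)$, (S12) gives $\hat\phi\to_p\phi$. In the natural filtration, the martingale terms of (S11) have predictable variation $O_p(T^{-1/2})$. So
$$S_j(\tilde u_2)-S_j(\hat u_2)=\sqrt{\frac nT}\,\frac1n\sum_tq_{j,t}\xi_t+o_p(1),$$
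where $\xi_t=b_t^0b_t$ for $j=1$ and $\xi_t=b_t^2$ otherwise.

It remains to replace $\xi_t$ by $L_t$. We use the reverse-martingale argument familiar from U-statistics. Let $\mathcal H_t$ consist of the events in $\sigma(W,F,E)$ that are invariant under permutations of the first $t$ rows. These $\sigma$-fields decrease in $t$, and $\xi_t$ is $\mathcal H_{t-1}$-measurable.

By exchangeability, $\mathbb E(\xi_t\mid\mathcal H_t)$ is the average of the corresponding products of residuals over the first $t$ rows. This average equals $L_t$ in both cases, because $(I-P_{W_t})(I-P_{\hat Z_t})=I-P_{\hat Z_t}$. The variables $\xi_t-L_t$ are thus uncorrelated, with mean zero and bounded variance. Hence $n^{-1}\sum_tq_{j,t}(\xi_t-L_t)=O_p(n^{-1/2})$, which completes the proof. ∎
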